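\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont,enumerate}
\usepackage[round]{natbib}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}[condition]{Theorem}
\newtheorem{lemma}[condition]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[condition]{Example}
\newtheorem{remark}[condition]{Remark}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ip}[2]{\langle{#1},{#2}\rangle}
\newcommand{\vc}[1]{\bm{#1}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\Wb}{\mathbb{W}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
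\newcommand{\Ot}{\tilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\inv}{^\leftarrow}
\newcommand{\1}{\mathds{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Efficient Copula Estimation from\\ Partially Overlapping Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The components of a stationary time series are recorded over different periods, which share a positive fraction of the time span. The copula of the stationary distribution is to be estimated without a model for the margins or the serial dependence. For a smooth copula and $\beta$-mixing coefficients of order $k^{-\nu}$, $\nu>2$, a functional central limit theorem is proved for an explicit, rank-based reweighting of the empirical copula. Its asymptotic variance never exceeds that of the empirical or the hybrid copula estimator, and can be smaller by an arbitrarily large factor. If the joint law of the past and the future is equivalent to the product of their laws, the estimator is efficient in the sense of the convolution and local asymptotic minimax theorems. No mixing rate can replace this condition. Without it, the estimator is still best among the regular estimators that tolerate the deletion of a few rows.
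\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $(\vc{X}_t)_{t\in\Zb}$ be a strictly stationary $p$-variate time series. Suppose that the distribution function $H$ of $\vc{X}_0$ has continuous margins $F_1,\ldots,F_p$, and let $C$ be its copula. The $p$ components are recorded over different periods. Specifically, $\{1,\ldots,n\}$ is split into intervals $B_0,\ldots,B_L$, called epochs, in any chronological order, with lengths $n_l$ such that
\[
  n_l/n\to\lambda_l>0,\qquad l\in\{0,\ldots,L\}.
\]
During epoch $l$ we observe the components in a set $R_l\subset\{1,\ldots,p\}$. The number $L$ and the sets $R_l$ are fixed, and $R_0=\{1,\ldots,p\}$.

The empirical copula uses the overlap $B_0$ only. The hybrid estimator of \citet{segers}, for which this design was one of the motivations, estimates $H$ from $B_0$ and each $F_j$ from the whole record of series $j$. Segers derived its limit distribution under high-level conditions. He also pointed out, on the basis of \citet{gs}, that information on the margins need not help when it is used in this way. The underlying question is how much the non-overlapping parts of the records say about $C$, and how to extract it. We answer it for smooth copulas and series that are $\beta$-mixing at a rate $k^{-\nu}$ with $\nu>2$.
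\begin{itemize}
\item
We construct a rank-based estimator whose asymptotic covariance is $\ip{\psi_{\vc u}}{J^{-1}\psi_{\vc v}}$. Here $\psi_{\vc u}$ is the influence function of the empirical copula, $\ip{\cdot}{\cdot}$ is the long-run covariance, $J=\sum_l\lambda_l\Pi_l$, and $\Pi_l$ projects onto the functions of the \emph{paths} of the series in $R_l$.
\item
No regular estimator does better, provided that the joint law of the past and the future has the same null sets as the product of their laws. Without this proviso the bound can be beaten, even for a $1$-dependent series, but only by estimators that are sensitive to the deletion of $O(n^{1/4})$ rows.
\item
The value of a long record need not lie in its marginal distribution. In Example~\ref{ex:lag}, its empirical distribution function is of no help, and yet the record is worth almost as much as complete data.
\end{itemize}

For independent rows, efficient estimators of linear functionals were given by \citet{brw} for two known margins and by \citet{berrett} for general patterns of incomplete samples. For records of unequal length, \citet{stambaugh} and \citet{patton} work in parametric models, and \citet{lw} make optimal use of a given finite set of moment conditions. Our estimator applies the latter idea to a growing family of lagged rank moments. It is written with calibration weights \citep{ds} attached to blocks, as in \citet{kitamura}. Efficiency of empirical estimators is known for completely observed Markov chains \citep{penev,gw}. We know of no nonparametric efficiency bound for serially dependent records that overlap partially.

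The main difficulty is the lower bound. The likelihood of the recorded data is an integral over the missing stretches of the path, and it does not factorize. For independent observations, local asymptotic normality survives such a loss of information \citep{lcy}; see \citet{br} for hidden Markov models with finitely many states. Here no Markov property is available. We use instead an exchange of intersection and supremum of $\sigma$-fields, of the kind established for Markov models by \citet{vh} and \citet{tvh}.

Section~\ref{sec:main} defines the estimator and states the two theorems. Section~\ref{sec:examples} contains examples and Section~\ref{sec:proofs} the proofs.

We work on the path space, with law $P$ and shift $T$, and write $Pf=\E f$. For $I\subset\Zb$, let $\Fc_I^R=\sigma(X_{t,j}:t\in I,\,j\in R)$; the superscript is omitted if $R=R_0$. The data recorded at times in $I$ generate the $\sigma$-field $\Oc(I)$, and $\Oc_n=\Oc([1,n])$. Put $U_{t,j}=F_j(X_{t,j})$ and $\vc F(\vc x)=(F_j(x_j))_{j}$. The generalized inverse of a distribution function $G$ is $G\inv$. Weak convergence, written $\dto$, and questions of measurability are handled as in \citet{vw}.

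\section{Main results}
\label{sec:main}

The first two conditions are needed throughout. The third one is used for the lower bound only.

\begin{condition}
\label{cond:C}
The law $P$ is stationary and $F_1,\ldots,F_p$ are continuous. For each $j$, the partial derivative $\dot C_j$ exists and is continuous on $\{\vc u\in[0,1]^p:0<u_j<1\}$.
\end{condition}

Let $\beta(k)$ be the total variation distance between the joint law of $(\vc X_t)_{t\le0}$ and $(\vc X_t)_{t\ge k}$ and the product of their laws.

\begin{condition}
\label{cond:mix}
We have $\beta(k)=O(k^{-\nu})$ for some $\nu>2$.
\end{condition}

\begin{condition}
\label{cond:N}
The law $P$ has the same null sets as the product, $Q$, of the laws of $(\vc X_t)_{t\le0}$ and $(\vc X_t)_{t\ge1}$.
\end{condition}

No bound on $dP/dQ$ is required, and $H$ need not have a density.

A \emph{local function} of width $d$ is a bounded measurable function of $(\vc X_0,\ldots,\vc X_{d-1})$. On the space $\Lc$ of local functions, put
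\[
  \ip{f}{g}=\sum_{k\in\Zb}\cov(f,g\circ T^k),\qquad \norm{f}^2=\ip ff.
\]
Identifying functions at distance zero and completing gives a Hilbert space $\Hc$, in which constants vanish and a function coincides with its shifts. Let $\Hc_l$ be the closure of the local functions that involve only the components in $R_l$, and let $\Pi_l$ be the orthogonal projection onto $\Hc_l$. As $\Pi_0$ is the identity, the \emph{information operator}
\[
  J=\sum_{l=0}^L\lambda_l\,\Pi_l
\]
has a bounded inverse. With $\dot C_j(\vc u)=0$ if $u_j\in\{0,1\}$, define
\[
  f_{\vc u}=\1(\vc U_0\le\vc u),\qquad
  \psi_{\vc u}=f_{\vc u}-\sum_{j=1}^p\dot C_j(\vc u)\,\1(U_{0,j}\le u_j).
\]
For $f$ of width $d$ and an interval $I$, let $\bar f(I)$ be the average of $f\circ T^t$ over all $t$ such that $[t,t+d)\subset I$. Let $S_If$ be the sum of $f\circ T^t-Pf$ over the same $t$.

To define the estimator, take integers $r=r_n\to\infty$ with $r=o(\log n)$, and put $b=\lfloor n^{1/3}\rfloor$. Cut $N=\lfloor n_0/b\rfloor$ consecutive batches $A_1,\ldots,A_N$ of length $b$ out of $B_0$. Let $\hat U_{t,j}=\hat F_{n,j}(X_{t,j})$, where $\hat F_{n,j}$ is the empirical distribution function of the whole record of series $j$.

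Let $i$ run through all pairs $(l_i,g_i)$ such that $1\le l_i\le L$ and $g_i$ is a monic monomial, of degree between $1$ and $r$, in the variables $U_{s,j}$ with $0\le s<r$ and $j\in R_{l_i}$. We regard $g_i$ as a local function of width $r$. Let $\hat g_i(I)$ be the average $\bar g_i(I)$ with $U$ replaced by $\hat U$. Put
\begin{align*}
  \hat D_i&=\hat g_i(B_{l_i})-\hat g_i(B_0),\qquad
  \hat z_{k,i}=\sqrt b\,\Bigl\{\hat g_i(A_k)-\frac1N\sum_{k'=1}^N\hat g_i(A_{k'})\Bigr\},\\
  \hat\Gamma_{ii'}&=\Bigl\{1+\frac{n_0}{n_{l_i}}\1(l_i=l_{i'})\Bigr\}\frac1N\sum_{k=1}^N\hat z_{k,i}\hat z_{k,i'}+\frac1r\,\1(i=i').
\end{align*}
The vector $\hat D$ measures how the overlap differs from the other epochs. To correct for this difference, batch $k$ receives the weight
\[
  w_k=1+\sqrt b\;\hat z_k^\top\hat\Gamma^{-1}\hat D.
\]
The weights sum to $N$. If one of them is negative, reset them all to one; the probability of this will be seen to tend to zero. Finally, let
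\[
  \tilde P_nf=\frac1N\sum_{k=1}^Nw_k\,\bar f(A_k),\qquad
  \tilde H_n(\vc x)=\tilde P_n\1(\vc X_0\le\vc x),
\]
and, with $\tilde H_{n,j}$ the margins of the distribution function $\tilde H_n$,
\[
  \tilde C_n(\vc u)=\tilde H_n\bigl(\tilde H_{n,1}\inv(u_1),\ldots,\tilde H_{n,p}\inv(u_p)\bigr).
\]
This estimator depends only on the ranks within each record.

\begin{theorem}[Limit distribution]
\label{thm:clt}
Under Conditions~\ref{cond:C} and~\ref{cond:mix}, we have $\sqrt n(\tilde C_n-C)\dto\Gb$ in $\ell^\infty([0,1]^p)$, where $\Gb$ is a centered Gaussian process with continuous trajectories and
\begin{equation}
\label{eq:cov}
  \cov\{\Gb(\vc u),\Gb(\vc v)\}=\ip{\psi_{\vc u}}{J^{-1}\psi_{\vc v}}.
\end{equation}
Moreover, $\sqrt n(\tilde P_nf-Pf)\dto\mathcal N(0,\ip f{J^{-1}f})$ for every $f\in\Lc$.
\end{theorem}

We turn to optimality. For $h\in\Lc$, put $\Delta_n(h)=n^{-1/2}S_{[1,n]}h$. A \emph{local alternative with score $h$} is a sequence of stationary laws $P_n$, with continuous univariate margins, that has two properties. First, the likelihood ratio $\Lambda_n$ of $P_n$ to $P$ on $\Fc_{[1,n]}$ satisfies, under $P$,
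\begin{equation}
\label{eq:alt1}
  \Lambda_n=\exp\{\Delta_n(h)-\tfrac12\norm h^2\}+o_p(1).
\end{equation}
Second, for each $d$, uniformly over $f$ of width $d$ with $\abs f\le1$,
\begin{equation}
\label{eq:alt2}
  \sqrt n\,(P_nf-Pf)\to\ip fh.
\end{equation}
Both properties concern the complete series and not the design. For independent rows, they hold along the usual paths $dH_n=\{1+n^{-1/2}(h-Ph)\}\,dH$ with $h$ of width one.

An estimator $\hat C_n$ is a function of the recorded data with values in $\ell^\infty([0,1]^p)$ and measurable coordinates. It is \emph{regular} if $\sqrt n(\hat C_n-C_n)$ has the same tight weak limit under every local alternative, $C_n$ being the copula of $\vc X_0$ under $P_n$. It is \emph{stable} if, whenever a deterministic set of $O(n^{1/4})$ rows is deleted, some function of the remaining data is uniformly within $o_p(n^{-1/2})$ of $\hat C_n$. That function may depend on $P$.

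\begin{theorem}[Efficiency]
\label{thm:eff}
Assume Conditions~\ref{cond:C} and~\ref{cond:mix}.
\begin{enumerate}[(a)]
\item
Every $h\in\Lc$ is the score of a local alternative. Its members can be chosen to satisfy Condition~\ref{cond:mix}, with constants depending on $n$, and also Condition~\ref{cond:N} if $P$ does. The estimator $\tilde C_n$ is regular and stable.
\end{enumerate}
For each $h$, fix any local alternative $P_{n,h}$ with score $h$ and copula $C_{n,h}$, taking $P_{n,0}=P$.
\begin{enumerate}[(a)]
\setcounter{enumi}{1}
\item
Under Condition~\ref{cond:N}, the log-likelihood ratio of $P_{n,h}$ to $P$ on $\Oc_n$ is
\[
  \E[\Delta_n(h)\mid\Oc_n]-\tfrac12\ip h{Jh}+o_p(1),
\]
and the variables $\E[\Delta_n(h)\mid\Oc_n]$ are jointly asymptotically centered normal with covariances $\ip h{Jh'}$.
\item
Under Condition~\ref{cond:N}, the limit of every regular estimator is distributed as $\Gb+\mathbb V$ with $\mathbb V$ independent of $\Gb$. For every estimator and every bounded, continuous, nondecreasing $\Psi:[0,\infty)\to[0,\infty)$,
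\[
  \sup_{\substack{\mathcal K\subset\Lc\\ \mathcal K\text{ finite}}}\liminf_{n\to\infty}\max_{h\in\mathcal K}
  \E_{P_{n,h}}\Psi\bigl(\sqrt n\,\norm{\hat C_n-C_{n,h}}_\infty\bigr)\ge\E\Psi(\norm{\Gb}_\infty),
\]
with equality for $\tilde C_n$.
\item
Without Condition~\ref{cond:N}, the representation $\Gb+\mathbb V$ still holds for every estimator that is regular and stable.
\end{enumerate}
The same statements hold for the estimation of $Pf$, for any $f\in\Lc$, with $\tilde P_nf$ and $\mathcal N(0,\ip f{J^{-1}f})$ in place of $\tilde C_n$ and $\Gb$.
\end{theorem}

One set of weights thus serves for the copula and for the means of all local functions.

\begin{remark}[Comparison with the hybrid estimator]
\label{rem:compare}
Step~3 of the proof of Theorem~\ref{thm:clt} shows that
\begin{equation}
\label{eq:min}
  \ip f{J^{-1}f}=\min_{g_l\in\Hc_l}\Bigl\{\frac1{\lambda_0}\Bigl\lVert f-\sum_{l=1}^Lg_l\Bigr\rVert^2+\sum_{l=1}^L\frac{\norm{g_l}^2}{\lambda_l}\Bigr\}.
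\end{equation}
Take $f=\psi_{\vc u}$. By Theorem~2.3 of \citet{segers}, the asymptotic variance of the empirical copula of the overlap is the value of the criterion at $g_l=0$. That of the hybrid estimator is its value at
\[
  g_l=-\sum_{j\in R_l}\frac{\lambda_l}{\mu_j}\,\dot C_j(\vc u)\,\1(U_{0,j}\le u_j),\qquad \mu_j=\sum_{l':\,j\in R_{l'}}\lambda_{l'}.
\]
Hence $\tilde C_n$ is at least as good as both, with or without Condition~\ref{cond:N}. It is strictly better than the empirical copula at $\vc u$ unless $\Pi_l\psi_{\vc u}=0$ for all $l\ge1$.
\end{remark}

\section{Special cases and examples}
\label{sec:examples}

\begin{example}[Models satisfying Condition~\ref{cond:N}]
The condition holds as soon as the conditional laws of the future given the past are all equivalent to one another. This covers independent rows with any law, and Markov chains of any finite order with a positive transition density. The condition passes from a process $(Z_t)$ to any process $(\pi(Z_t))$. It therefore holds for state space and stochastic volatility models that are functions of such a chain and of independent noise.

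It also holds for stationary copula-GARCH models $X_{t,j}=\sigma_{t,j}\eps_{t,j}$ with $\sigma_{t+1,j}^2=\omega_j+a_jX_{t,j}^2+b_j\sigma_{t,j}^2$, where $\omega_j>0$, $a_j\ge0$ and $0\le b_j<1$. Suppose that the i.i.d.\ vectors $\vc\eps_t$ have a positive density whose componentwise scale family is locally Lipschitz in the Hellinger distance. Along any future path, the conditional variances that stem from two different pasts are bounded away from zero and approach each other geometrically fast. The conditional Hellinger distances are thus summable, and the two laws of the future are equivalent \citep[Section~VII.6]{shiryaev}. In all these models, Condition~\ref{cond:mix} is a separate requirement.
\end{example}

\begin{example}[Independent rows]
If the rows are independent and $f$ has width one, then $\Pi_lf=\E[f\mid X_{0,j},\,j\in R_l]$. The minimum in \eqref{eq:min} is then attained at square-integrable functions of $\vc X_0$, and we recover the bound of \citet{berrett}. Not knowing that the rows are independent therefore costs nothing asymptotically.
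\end{example}

\begin{example}[A delayed response]
\label{ex:lag}
Let $p=2$, $L=1$ and $R_1=\{1\}$. Then
\begin{equation}
\label{eq:two}
  \var\Gb(\vc u)=\norm{\Pi_1\psi_{\vc u}}^2+\lambda_0^{-1}\norm{\psi_{\vc u}-\Pi_1\psi_{\vc u}}^2.
\end{equation}
For independent standard normal variables $\eps_t,\eps_t'$, a delay $d\ge1$ and $0<\rho<1$, put
\[
  X_{t,1}=\eps_t,\qquad X_{t,2}=\rho\,\eps_{t-d}+(1-\rho^2)^{1/2}\eps_t'.
\]
All three conditions hold and $C(\vc u)=u_1u_2$. Fix $\vc u\in(0,1)^2$. Up to a constant, $\psi_{\vc u}=a_1a_2$ with $a_j=\1(U_{0,j}\le u_j)-u_j$. The shifts of $a_1a_2$ are martingale differences, so $\norm{\psi_{\vc u}}^2=v$, where $v=u_1(1-u_1)u_2(1-u_2)$. Conditioning on the whole first series gives
\[
  \Pi_1\psi_{\vc u}=a_1\E[a_2\mid\eps_{-d}],\qquad \norm{\Pi_1\psi_{\vc u}}^2=\kappa v,\qquad
  \kappa=\frac{\var\E[a_2\mid\eps_{-d}]}{\var a_2}.
\]
This projection is orthogonal to every function of at most $d$ consecutive values of the first series. No such function can lower the criterion in \eqref{eq:min} below its value at zero. The asymptotic variances of the hybrid estimator, the empirical copula and $\tilde C_n$ are, respectively,
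\[
  \frac{v+\lambda_1u_1(1-u_1)u_2^2}{\lambda_0},\qquad \frac v{\lambda_0},\qquad \kappa v+\frac{(1-\kappa)v}{\lambda_0}.
\]
At $\vc u=(\frac12,\frac12)$ we have $\kappa=(2/\pi)\arcsin\rho^2$. For $\lambda_0=1/4$ and $\rho^2=\sqrt3/2$, the three variances are $7v$, $4v$ and $2v$. As $\rho\to1$, the last one tends to the complete-data value $v$, however small $\lambda_0$ is.
\end{example}

\begin{example}[Mixing is not enough]
\label{ex:degenerate}
Keep the design and the notation of Example~\ref{ex:lag}. Let $V_t$ be independent and uniform on $[0,1)$, and put
\[
  X_{t,1}=V_t-V_{t-1}\bmod1,\qquad X_{t,2}=V_t.
\]
This is a variant of a classical counterexample in filtering; see \citet[Example~1.1]{tvh}. The series is $1$-dependent and $C(\vc u)=u_1u_2$. The shifts of $a_1a_2$ are reversed martingale differences, so $\norm{\psi_{\vc u}}^2=v$. As $V_0$ is independent of the whole first series, $\Pi_1\psi_{\vc u}=0$, and \eqref{eq:two} equals $v/\lambda_0$.

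However, the first series and a single value of the second one determine $V_1,\ldots,V_n$. The empirical copula of the reconstructed sample is regular and has asymptotic variance $v<v/\lambda_0$. So Condition~\ref{cond:N} cannot be omitted in Theorem~\ref{thm:eff}(c), nor can stability in~(d).
\end{example}

\section{Proofs}
\label{sec:proofs}

Conditions~\ref{cond:C} and~\ref{cond:mix} are in force throughout, and $c$ denotes a constant that may change from line to line. If $k$ random elements depend on time intervals separated by gaps of length at least $q$, their joint law is within $k\beta(q)$ of the product law in total variation. When this bound tends to zero, we may treat them as independent in statements about convergence or boundedness in probability. We call this \emph{decoupling}. Since $\nu>2$, it applies to $O(n^{2/3})$ intervals with gaps of length at least $n^{1/3}/\log n$.

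The first lemma collects standard consequences of mixing. The argument for part~(b) goes back to \citet{yoshihara}.

\begin{lemma}
\label{lem:mix}
Let $f,g$ have width at most $d$ and be bounded by one, and let $I$ be an interval.
\begin{enumerate}[(a)]
\item
A sum of $m$ distinct shifts of $f$ has variance at most $cdm$. Moreover,
\[
  \norm f^2\le cd\,(P\abs f)^{1/2},\qquad
  \bigl\lvert\cov(S_If,S_Ig)-\abs I\ip fg\bigr\rvert\le cd^2.
\]
\item
Put $\vc Y_t=(\vc X_t,\ldots,\vc X_{t+d-1})$. Let $\chi$ be a function of four such windows that is bounded by one and has mean zero in each argument when the others are fixed. Then $\sum_{t_1,\ldots,t_4\in I}\abs{\E\chi(\vc Y_{t_1},\ldots,\vc Y_{t_4})}\le cd^2\abs I^2$. In particular, $\E(S_If)^4\le cd^2\abs I^2$.
\item
Let $\vc f_n$ be uniformly bounded vectors of local functions, of fixed dimension and width, whose Gram matrices in $\Hc$ converge to $\Sigma$. Then $n^{-1/2}S_{[1,n]}\vc f_n\dto\mathcal N(0,\Sigma)$.
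\end{enumerate}
\end{lemma}

\begin{proof}
(a) The absolute value of $\cov(f,g\circ T^k)$ is at most $2P\abs f$, and at most $4\beta(\abs k-d+1)$ if $\abs k\ge d$. Sum these bounds, using $\sum_kk\beta(k)<\infty$ and $\sum_{k\ge1}\min(\delta,k^{-2})\le c\sqrt\delta$.

(b) Sort the four indices, and let $e$ be the larger of the first and the last spacing. At most $48\abs I^2(e+1)$ quadruples have a given $e$. If $e\ge d$, replacing the corresponding outer window by an independent copy shows that $\abs{\E\chi}\le2\beta(e-d+1)$. Sum over $e$.

(c) Alternate blocks of length $b$ with gaps of length about $2b/\log n$. The gaps are negligible by~(a). Decouple the blocks and apply Lindeberg's theorem; each normalized block sum is $O(b/\sqrt n)$, and the covariances are given by~(a).
\end{proof}

Part~(a) has two consequences. First,
\begin{equation}
\label{eq:holder}
  \norm{f_{\vc u}-f_{\vc v}}\le c\,\abs{\vc u-\vc v}^{1/4}.
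\end{equation}
Second, polynomials in the variables $U_{s,j}$, $j\in R_l$, are dense in $\Hc_l$. Indeed, $X_{t,j}=F_j\inv(U_{t,j})$ almost surely, and a bounded measurable function on a cube is an $L^1$ limit of uniformly bounded polynomials under any probability measure. In particular, $\Hc$ is separable.

Put $\Gb_{n,l}f=n^{-1/2}S_{B_l}f$. By part~(c), and by decoupling after trimming the ends of the epochs,
\begin{equation}
\label{eq:fidi}
  \Gb_{n,l}f\dto\sqrt{\lambda_l}\,\Wb_l(f)
\end{equation}
jointly over $l$ and over finitely many $f\in\Lc$, where $\Wb_0,\ldots,\Wb_L$ are independent isonormal processes on $\Hc$.

We also use two published results. The processes $\vc u\mapsto\Gb_{n,l}f_{\vc u}$ converge weakly in $\ell^\infty([0,1]^p)$ to limits with continuous trajectories; strong mixing at a rate $k^{-\nu}$ with $\nu>1$ suffices for this \citep[Theorem~7.3]{rio}. Next, suppose that $\hat H_n$ are distribution functions such that $\sqrt n(\hat H_n-H)=\alpha_n\circ\vc F+o_p(1)$ uniformly, where $\alpha_n$ converges weakly to a process with continuous trajectories. Let $\hat C_n$ be $\hat H_n$ composed with the inverses of its margins. By Theorem~2.3 and Remark~2.4 of \citet{segers}, uniformly in $\vc u$,
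\begin{equation}
\label{eq:segers}
  \sqrt n(\hat C_n-C)(\vc u)=\alpha_n(\vc u)-\sum_{j=1}^p\dot C_j(\vc u)\,\alpha_n(1,\ldots,u_j,\ldots,1)+o_p(1).
\end{equation}
This includes deterministic sequences $\hat H_n$.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Write $\Ot(a_n)$ for a term that is $O_p(n^\eps a_n)$ for every $\eps>0$. The number of indices $i$ is at most $L2^{(p+1)r}=n^{o(1)}$, so moment bounds may be summed over $i$ without changing such an order. Below, $f$ ranges over the functions $f_{\vc u}$ and finitely many other local functions with values in $[0,1]$. The error terms in Steps~1 and~2 are uniform over this class.

\emph{Step 1: removing the ranks.}
Almost surely, $\hat U_{t,j}=U_{t,j}+e_j(U_{t,j})$, where $e_j(v)$ is the average of $\1(U_{t',j}\le v)-v$ over the times $t'$ at which series $j$ is recorded. We have $\norm{e_j}_\infty=O_p(n^{-1/2})$. On the unit cube, the first-order partial derivatives of $g_i$ sum to at most $r$ and the second-order ones to at most $r^2$. Hence
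\begin{equation}
\label{eq:crude}
  \hat g_i(I)-\bar g_i(I)=\Ot(n^{-1/2})
\end{equation}
uniformly in $i$ and $I$. Up to $\Ot(n^{-1})$, this difference is a sum over $(s,j)$ of double averages, over the recorded times $t'$ and the windows $\vc Y_t$ of width $r$ in $I$, of
\[
  k(\vc Y_{t'},\vc Y_t)=(\partial_{s,j}g_i)\circ T^t\cdot\{\1(U_{t',j}\le U_{t+s,j})-U_{t+s,j}\}.
\]
The kernel $k$ has mean zero in its first argument. Put $k_1(\vc y)=\E k(\vc y,\vc Y_0)$. The average of $k_1(\vc Y_{t'})$ does not depend on $I$, so it cancels in $\hat D_i$. The kernel $k-k_1$ has mean zero in both arguments. If $I$ is an epoch, its double average has second moment $O(r^4n^{-2})$, by Lemma~\ref{lem:mix}(b) applied to the product of two copies of it. With $D_i=\bar g_i(B_{l_i})-\bar g_i(B_0)$, we conclude that
\begin{equation}
\label{eq:D}
  \abs{\hat D-D}=\Ot(n^{-1}),\qquad \abs D=\Ot(n^{-1/2}).
\end{equation}

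\emph{Step 2: the long-run covariances.}
Put $\zeta_k(f)=\sqrt b\,\{\bar f(A_k)-Pf\}$, so that $\abs{\zeta_k(f)}\le\sqrt b$. Define
\[
  \hat\gamma_i(f)=\frac1N\sum_k\hat z_{k,i}\,\zeta_k(f),\qquad \gamma_i(f)=\ip{g_i}f.
\]
Let $\Gamma$ be the matrix $\hat\Gamma$ with $N^{-1}\sum_k\hat z_{k,i}\hat z_{k,i'}$ replaced by $\ip{g_i}{g_{i'}}$. We claim that
\begin{equation}
\label{eq:Gamma}
  \abs{\hat\gamma(f)-\gamma(f)}+\abs{\hat\Gamma-\Gamma}=\Ot(n^{-1/6}).
\end{equation}
The variance of $N^{-1}\sum_k\zeta_k(g_i)$ is $O(r/N)$. Together with \eqref{eq:crude}, this gives $\max_{k,i}\abs{\hat z_{k,i}-\zeta_k(g_i)}=\Ot(n^{-1/3})$. Replacing $\hat z_{k,i}$ by $\zeta_k(g_i)$ thus costs $\Ot(\sqrt b\,n^{-1/3})=\Ot(n^{-1/6})$. By Lemma~\ref{lem:mix}(a), $\E\zeta_k(g_i)\zeta_k(f)=\ip{g_i}f+O(r^2/b)$.

To bound the fluctuation of $N^{-1}\sum_k\zeta_k(g_i)\zeta_k(f)$, treat odd and even $k$ separately and decouple. For a single $f$, and likewise for $f=g_{i'}$, the standard deviation is $O(\sqrt{br/N})=\Ot(n^{-1/6})$. The same bound holds for the expected supremum over $f_{\vc u}$. Indeed, $\zeta_k(g_i)\zeta_k(f_{\vc u})$ is the average, over the $b$ positions $t$ in the batch, of $\sqrt b\,\zeta_k(g_i)\{\1(\vc U_t\le\vc u)-C(\vc u)\}$. For each position, these functions have polynomial uniform covering numbers relative to the envelope $\sqrt b\,\abs{\zeta_k(g_i)}$, with constants depending only on $p$. So Theorem~2.14.1 of \citet{vw} applies, and \eqref{eq:Gamma} follows.

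The eigenvalues of $\hat\Gamma$ and $\Gamma$ are at least $1/r$. By \eqref{eq:D}, $\max_k\abs{w_k-1}=\Ot(bn^{-1/2})=o_p(1)$. With probability tending to one the weights are not reset, and then
\[
  \tilde P_nf=\frac1N\sum_k\bar f(A_k)+\hat\gamma(f)^\top\hat\Gamma^{-1}\hat D.
\]
The first term is $\bar f(B_0)+o_p(n^{-1/2})$: fewer than $b$ rows are left over, and for widths above one the $O(N)$ windows that straddle two batches are negligible by Lemma~\ref{lem:mix}(a). By \eqref{eq:D} and \eqref{eq:Gamma}, the second term is $\theta(f)^\top D+\Ot(n^{-2/3})$, where $\theta(f)=\Gamma^{-1}\gamma(f)$. Define the deterministic polynomials $g_{n,l}(f)=\sum_{i:\,l_i=l}\theta_i(f)\,g_i$, which are linear in $f$. We obtain
\begin{multline}
\label{eq:linear}
  \sqrt n(\tilde P_nf-Pf)=\frac n{n_0}\,\Gb_{n,0}\Bigl\{f-\sum_{l=1}^Lg_{n,l}(f)\Bigr\}\\
  +\sum_{l=1}^L\frac n{n_l}\,\Gb_{n,l}\,g_{n,l}(f)+o_p(1).
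\end{multline}

\emph{Step 3: finite-dimensional distributions.}
For any $f\in\Lc$, the vector $\theta(f)$ minimizes
\[
  \Bigl\lVert f-\sum_i\theta_ig_i\Bigr\rVert^2+\sum_{l=1}^L\frac{n_0}{n_l}\Bigl\lVert\sum_{i:\,l_i=l}\theta_ig_i\Bigr\rVert^2+\frac{\abs\theta^2}r.
\]
Comparison with $\theta=0$ yields
\begin{equation}
\label{eq:bounds}
  \norm{g_{n,l}(f)}\le c\norm f,\qquad \norm{g_{n,l}(f)}_\infty\le n^{o(1)}\norm f.
\end{equation}
The criterion in \eqref{eq:min} is strongly convex, and its normal equations are
\[
  \lambda_0^{-1}\Pi_l\bigl(f-\textstyle\sum_{l'\ge1}g_{l'}\bigr)=\lambda_l^{-1}g_l,\qquad l\ge1.
\]
They are solved by $g_l^*=\lambda_l\Pi_lJ^{-1}f$, since $f-\sum_{l\ge1}g_l^*=\lambda_0J^{-1}f$. The minimum is $\sum_{l\ge0}\lambda_l\norm{\Pi_lJ^{-1}f}^2=\ip f{J^{-1}f}$, which proves \eqref{eq:min}.

Any fixed polynomials are eventually available in the finite minimization problem, at a penalty that tends to zero. As polynomials are dense, $(g_{n,l}(f))_l$ is a minimizing sequence for \eqref{eq:min}. By strong convexity, $g_{n,l}(f)\to g_l^*$ in $\Hc$. For a fixed polynomial $g$, Lemma~\ref{lem:mix}(a) and \eqref{eq:bounds} give
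\[
  \var\Gb_{n,l'}\{g_{n,l}(f)-g\}\to\lambda_{l'}\norm{g_l^*-g}^2,
\]
which can be made arbitrarily small. Hence \eqref{eq:fidi} and \eqref{eq:linear} imply
\begin{equation}
\label{eq:limit}
  \sqrt n(\tilde P_nf-Pf)\dto\Wb(f):=\sum_{l=0}^L\sqrt{\lambda_l}\,\Wb_l(\Pi_lJ^{-1}f),
\end{equation}
jointly over finitely many $f$ and jointly with \eqref{eq:fidi}. The covariance of $\Wb(f)$ and $\Wb(f')$ is $\ip f{J^{-1}f'}$.

\emph{Step 4: equicontinuity.}
In \eqref{eq:linear}, the process $\Gb_{n,0}f_{\vc u}$ is asymptotically equicontinuous. Consider one of the other processes, $\vc u\mapsto\Gb_{n,l'}\,g_{n,l}(f_{\vc u})$, which has continuous trajectories. Split its sum into consecutive groups of $b$ terms, the last one possibly shorter. Treat odd and even groups separately, and decouple.

Let $\delta=\abs{\vc u-\vc v}^{1/4}$. By \eqref{eq:holder} and \eqref{eq:bounds}, each group contributes at most $bn^{-1/2+o(1)}\delta\le\delta$ to the increment between $\vc u$ and $\vc v$, for large $n$. By Lemma~\ref{lem:mix}(a), the variances of these contributions sum to at most $c\delta^2(1+n^{o(1)}/b)$. Bernstein's inequality then bounds the Orlicz norm of the increment, for the function $e^x-1$, by $c\delta$. The cube has polynomial covering numbers in the metric $\delta$, so chaining \citep[Theorem~2.2.4]{vw} gives asymptotic equicontinuity.

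Thus $\alpha_n(\vc u)=\sqrt n(\tilde P_nf_{\vc u}-Pf_{\vc u})$ converges weakly to a continuous version of $\Wb(f_{\vc u})$. Almost surely, $\sqrt n(\tilde H_n-H)=\alpha_n\circ\vc F$. Now \eqref{eq:segers} yields the theorem, with $\Gb(\vc u)=\Wb(\psi_{\vc u})$. This process is continuous because $\dot C_j$ is bounded and its cofactor vanishes at $u_j\in\{0,1\}$.
\end{proof}

The lower bound rests on four lemmas. The first one identifies the information in a single epoch.

\begin{lemma}
\label{lem:proj}
For $h\in\Lc$, let $\eta_m=\E[\Delta_m(h)\mid\Fc^{R_l}_{[1,m]}]$. Then $\E\eta_m^2\to\norm{\Pi_lh}^2$ as $m\to\infty$.
\end{lemma}

\begin{proof}
We have $\norm{\Pi_lh}^2=\sup_g\{2\ip hg-\norm g^2\}$, where $g$ runs through the local functions of the components in $R_l$. For each such $g$,
\[
  \E\eta_m^2\ge2\E[\eta_m\Delta_m(g)]-\E\Delta_m(g)^2\to2\ip hg-\norm g^2.
\]
So $\liminf\E\eta_m^2\ge\norm{\Pi_lh}^2$.

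Conversely, fix $M$ and let $G$ be $\eta_m$ clipped to $[-M,M]$. Up to a shift, $g=G/\sqrt m$ is a local function of width $m$ of the components in $R_l$. Put $q=\lfloor\sqrt m\rfloor$. Split a long sum of shifts of $G$ into residue classes modulo $m+q$ and apply Minkowski's inequality. This gives
\[
  \norm g^2\le\frac{m+q}m\Bigl\{\var G+8M^2\sum_{k\ge q}\beta(k)\Bigr\}\le\E G^2+o(1).
\]
The shifts of $h$ whose windows are not contained in $[1,m]$ have a total covariance $O(1)$ with $G$. Therefore
\[
  \ip hg=\E[\eta_mG]+O(m^{-1/2})\ge\E G^2+o(1).
\]
It follows that $\norm{\Pi_lh}^2\ge\E G^2+o(1)$. Finally, $\E\eta_m^2-\E G^2\le M^{-2}\E\eta_m^4\le cM^{-2}$ by Lemma~\ref{lem:mix}(b). Let $M\to\infty$.
\end{proof}

The next lemma excludes the behaviour seen in Example~\ref{ex:degenerate}: once the components in $R$ are known, complete data from the remote future add nothing. For nondegenerate Markov models, see \citet[Theorem~4.2]{vh} and \citet[Theorem~2.9]{tvh}. We borrow from those papers the idea of combining stationarity with an equivalence of measures.

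\begin{lemma}
\label{lem:exchange}
Under Condition~\ref{cond:N}, for every $R$ and up to null sets,
\[
  \bigcap_{m\ge1}\bigl(\Fc^R_{[1,\infty)}\vee\Fc_{(m,\infty)}\bigr)=\Fc^R_{[1,\infty)}.
\]
The same holds with time reversed.
\end{lemma}

\begin{proof}
Let $V$ be the indicator of an event in the intersection. Choose $\Fc_{[1,m]}$-measurable indicators $V_m$ with $\E\abs{V-V_m}\to0$. By stationarity and since $Q\ll P$,
\[
  \E_Q\abs{V\circ T^{-m}-V_m\circ T^{-m}}\to0.
\]
The first variable is measurable with respect to $\mathcal A=\Fc^R_{(-\infty,0]}\vee\Fc_{[1,\infty)}$. So $\xi_m=\E_Q[V_m\circ T^{-m}\mid\mathcal A]$ satisfies $\E_Q\abs{V\circ T^{-m}-\xi_m}\to0$. The second variable depends on the past only. As past and future are independent under $Q$, we can take $\xi_m$ to be $\Fc^R_{(-\infty,0]}$-measurable.

Since $P\ll Q$ and by stationarity, $\xi_m\circ T^m\to V$ in $P$-probability. Hence $V$ is $\Fc^R_\Zb$-measurable up to a null set. As $V$ depends on the future only, independence under $Q$ gives $V=\E_Q[V\mid\Fc^R_\Zb]=\E_Q[V\mid\Fc^R_{[1,\infty)}]$ almost surely. Condition~\ref{cond:N} is invariant under time reversal, whence the last claim.
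\end{proof}

\begin{lemma}
\label{lem:split}
Assume Condition~\ref{cond:N} and fix $R$. Consider $\sigma$-fields such that
\begin{align*}
  \Fc^R_{(-m,0]}&\subset\Gc^-\subset\Fc^R_{(-m,0]}\vee\Fc_{(-\infty,-m]},\\
  \Fc^R_{[1,m]}&\subset\Gc^+\subset\Fc^R_{[1,m]}\vee\Fc_{(m,\infty)}.
\end{align*}
Let $V^-$ and $V^+$ be complex variables, bounded by one and measurable with respect to $\Fc_{(-\infty,-m]}$ and $\Fc_{(m,\infty)}$, respectively. Uniformly over these choices,
\[
  \E\bigl\lvert\E[V^-V^+\mid\Gc^-\vee\Gc^+]-\E[V^-\mid\Gc^-]\,\E[V^+\mid\Gc^+]\bigr\rvert\to0,\qquad m\to\infty.
\]
\end{lemma}

\begin{proof}
Write $\bar V^\pm=\E[V^\pm\mid\Gc^\pm]$, $\Gc=\Gc^-\vee\Gc^+$ and $\varrho=dP/dQ$. Testing against $\Gc$-measurable variables bounded by one shows that the quantity of interest equals
\[
  \E_Q\bigl\lvert\E_Q[\varrho\,(V^-V^+-\bar V^-\bar V^+)\mid\Gc]\bigr\rvert.
\]
As a function of $\varrho$, this is a seminorm bounded by $2\E_Q\abs\varrho$. By density, it suffices to treat $\varrho=a^-a^+$, with $a^-$ and $a^+$ bounded functions of the past and of the future. By independence under $Q$, the inner conditional expectation is then
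\begin{multline*}
  \E[a^-(V^--\bar V^-)\mid\Gc^-]\;\E[a^+V^+\mid\Gc^+]\\
  +\E[a^-\bar V^-\mid\Gc^-]\;\E[a^+(V^+-\bar V^+)\mid\Gc^+].
\end{multline*}
Let $a_m'$ and $a_m''$ be the conditional expectations of $a^+$ given the smallest and the largest admissible $\Gc^+$. Both converge in $L^1$ to $\E[a^+\mid\Fc^R_{[1,\infty)}]$: the first by martingale convergence, the second by reversed martingale convergence and Lemma~\ref{lem:exchange}. Moreover,
\[
  \E[a^+(V^+-\bar V^+)\mid\Gc^+]=\E[(a_m''-a_m')(V^+-\bar V^+)\mid\Gc^+].
\]
The $L^1$ norm of this variable is at most $2\E\abs{a_m''-a_m'}$, which tends to zero. The factor containing $V^--\bar V^-$ is treated in the same way, and the other two factors are bounded.
\end{proof}

Lemma~\ref{lem:split} comes without a rate. None is needed, because we will cut the record at a fixed number of places before letting that number grow.

\begin{lemma}
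\label{lem:cond}
Assume Condition~\ref{cond:N}. For $h\in\Lc$, put $\tau^2=\norm h^2-\ip h{Jh}$. Then
\begin{equation}
\label{eq:cond}
  \E\Bigl\lvert\E[e^{\mathrm i\Delta_n(h)}\mid\Oc_n]-\exp\bigl\{\mathrm i\E[\Delta_n(h)\mid\Oc_n]-\tfrac12\tau^2\bigr\}\Bigr\rvert\to0.
\end{equation}
\end{lemma}

\begin{proof}
Fix $K$, and divide each epoch into $K$ intervals whose lengths differ by at most one. Let $m=\lfloor n^{1/4}\rfloor$. From the $k$th of these $K(L+1)$ intervals, remove $m$ points at both ends to get $I_k$, and $2m$ points at both ends to get $I_k'$.

Let $V_k$ be $\Fc_{I_k'}$-measurable and bounded by one. The set of recorded components is constant over the $m$ times on either side of each boundary of $I_k$. Applying Lemma~\ref{lem:split} at these boundaries, from left to right, gives
\begin{equation}
\label{eq:factor}
  \E\Bigl\lvert\E\Bigl[\prod_kV_k\Bigm|\Oc_n\Bigr]-\prod_k\E[V_k\mid\Oc(I_k)]\Bigr\rvert\to0,
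\end{equation}
uniformly in the $V_k$.

Put $\xi_k=n^{-1/2}S_{I_k'}h$, and let $\eta_k$ and $v_k$ be its conditional mean and variance given $\Oc(I_k)$. We have $\Delta_n(h)=\sum_k\xi_k+O(m/\sqrt n)$ and $\E\xi_k^4\le cK^{-2}$. Use \eqref{eq:factor} with a single nontrivial factor, a rescaled truncation of $\xi_k$, and then with $V_k=e^{\mathrm i\xi_k}$ for all $k$. Up to terms that vanish in $L^1$,
\[
  \E[\Delta_n(h)\mid\Oc_n]=\sum_k\eta_k,\qquad
  \E[e^{\mathrm i\Delta_n(h)}\mid\Oc_n]=\prod_k\E[e^{\mathrm i\xi_k}\mid\Oc(I_k)].
\]
By Taylor's formula,
\[
  \bigl\lvert\E[e^{\mathrm i\xi_k}\mid\Oc(I_k)]-e^{\mathrm i\eta_k-v_k/2}\bigr\rvert\le c\E[\abs{\xi_k}^3\mid\Oc(I_k)].
\]
The expectations of the right-hand sides sum to at most $cK^{-1/2}$.

If $I_k\subset B_l$, Lemma~\ref{lem:proj} gives $\E v_k\to(\lambda_l/K)(\norm h^2-\norm{\Pi_lh}^2)$. Thus $\sum_k\E v_k\to\tau^2$. Since $\E v_k^2\le cK^{-2}$, decoupling shows that
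\[
  \limsup_n\E\min\Bigl(1,\Bigl\lvert\sum_kv_k-\tau^2\Bigr\rvert\Bigr)\le cK^{-1/2}.
\]
The limit superior of the left-hand side of \eqref{eq:cond} is therefore at most $cK^{-1/2}$, with $c$ independent of $K$. Let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
\emph{(a), existence.}
Fix $h$, put $\sigma=\norm h$, and let $Z$ be standard normal. For $M>0$, let $\varphi(x)=\exp\{\max(-M,\min(x,M))\}$. For an integer $K\ge2$, cut $\Zb$ between consecutive integers independently with probability $1/(Kn)$. Given the cuts, fill the segments independently: a segment of length $m$ receives the law of $(\vc X_1,\ldots,\vc X_m)$ under $P$, reweighted by
\[
  \omega_m=\varphi(n^{-1/2}S_{[1,m]}h)\big/\E\varphi(n^{-1/2}S_{[1,m]}h)\in[e^{-2M},e^{2M}].
\]
The resulting law $P_n^{K,M}$ is stationary and has continuous univariate margins. It is geometrically $\beta$-mixing, because cuts in both halves of a gap separate the two sides of the gap.

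Forcing a cut between $0$ and $1$ makes past and future independent. If $P$ satisfies Condition~\ref{cond:N}, this produces an equivalent law, since only one segment is affected and the weights are positive. A law that is equivalent to a product measure is equivalent to the product of its own margins. So $P_n^{K,M}$ then satisfies Condition~\ref{cond:N} too.

We check \eqref{eq:alt2} approximately. Let $f$ have width $d$ and $\abs f\le1$. Averaging over a segment, whose length $m$ is geometric with mean $Kn$, gives
\[
  \sqrt n\,(P_n^{K,M}f-Pf)=K^{-1}\E\bigl[\omega_m\,n^{-1/2}S_{[1,m]}f\bigr]+O(d/\sqrt n).
\]
Given $m$, the expectation is at most $ce^{2M}(dm/n)^{1/2}$ in absolute value. If $m/n\to s>0$, Lemma~\ref{lem:mix}(c) and Gaussian integration by parts show that it equals
\[
  s\,\kappa_M(s)\ip fh+o(1),\qquad
  \kappa_M(s)=\frac{\E\varphi'(\sigma\sqrt s\,Z)}{\E\varphi(\sigma\sqrt s\,Z)}\in[0,1].
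\]
This is uniform in $f$, as the lemma allows $f$ to vary with $n$. Now $m/n$ converges in law to an exponential variable with mean $K$, and $\kappa_M(s)\to1$ as $M\to\infty$. So for fixed $K$ and $d$, the uniform error in \eqref{eq:alt2} vanishes as first $n\to\infty$ and then $M\to\infty$.

Next we check \eqref{eq:alt1}. Truncate $\exp\{\Delta_n(h)-\sigma^2/2\}$ at a slowly growing level and normalize, to get a probability density $\Lambda_n^*$ that satisfies \eqref{eq:alt1}. With probability at least $1-1/K$, the interval $[1,n]$ lies in a single segment. Suppose that the length of this segment, divided by $n$, tends to $1+s$. Drop $\lfloor n^{1/4}\rfloor$ terms of the sum on either side of $[1,n]$, decouple, and apply Lemma~\ref{lem:mix}(c) to the outer parts. Given the cuts, the density on $\Fc_{[1,n]}$ is then $\Phi_{M,s}(\Delta_n(h))+o_p(1)$, where
\[
  \Phi_{M,s}(x)=\E\varphi(x+\sigma\sqrt s\,Z)\big/\E\varphi(\sigma\sqrt{1+s}\,Z).
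\]
This density is bounded by $e^{2M}$, so its total variation distance to $\Lambda_n^*$ tends to $\E\{\Phi_{M,s}(\sigma Z)-e^{\sigma Z-\sigma^2/2}\}^+$. As $M\to\infty$, we have $\Phi_{M,s}(x)\to e^{x-\sigma^2/2}$, and the limit distance vanishes by Scheff\'e's lemma.

Average over the cuts. For each $K$, we can now choose $M(K)$ such that, for all large $n$, the distance to $\Lambda_n^*$ and the errors in \eqref{eq:alt2} for all $d\le K$ are at most $2/K$. If $K_n\to\infty$ slowly enough, $P_n^{K_n,M(K_n)}$ is a local alternative with score $h$.

\emph{(a), regularity and stability.}
Jointly with \eqref{eq:limit}, $\Delta_n(h)$ converges to $\sum_l\sqrt{\lambda_l}\,\Wb_l(h)$. The covariance of this limit with $\Wb(f)$ is
\[
  \sum_{l=0}^L\lambda_l\ip{\Pi_lJ^{-1}f}h=\ip fh.
\]
By \eqref{eq:alt1} and Le Cam's third lemma, $\sqrt n(\tilde C_n-C)$ converges under any local alternative with score $h$ to $\vc u\mapsto\Gb(\vc u)+\ip{\psi_{\vc u}}h$. The map $\vc u\mapsto\ip{f_{\vc u}}h$ is continuous by \eqref{eq:holder}. So \eqref{eq:alt2} and \eqref{eq:segers} give
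\begin{equation}
\label{eq:deriv}
  \sqrt n(C_n-C)(\vc u)\to\ip{\psi_{\vc u}}h\qquad\text{uniformly in }\vc u.
\end{equation}
Hence $\tilde C_n$ is regular. It is stable by \eqref{eq:segers} and \eqref{eq:linear}: deleting $O(n^{1/4})$ rows affects $O(rn^{1/4})$ summands, each of size at most $n^{-1/2+o(1)}$ by \eqref{eq:bounds}.

\emph{(b).}
Write $\Delta_n^\Oc=\E[\Delta_n(h)\mid\Oc_n]$. Apply \eqref{eq:cond} to $xh$ for real $x$ and take expectations. Since $\Delta_n(h)\dto\mathcal N(0,\norm h^2)$, we get $\Delta_n^\Oc\dto\mathcal N(0,\ip h{Jh})$. Joint convergence follows from the Cram\'er--Wold device. Equation~\eqref{eq:cond} also shows that the conditional law of $\Delta_n(h)-\Delta_n^\Oc$ given $\Oc_n$ converges weakly in probability to $\mathcal N(0,\tau^2)$.

The weak limit of $\Lambda_n$ has mean one and $\E\Lambda_n\le1$. So $\Lambda_n$ is uniformly integrable, and the singular part of $P_{n,h}$ on $\Fc_{[1,n]}$ has vanishing mass. The likelihood ratio on $\Oc_n$ is therefore $\E[\Lambda_n\mid\Oc_n]+o_p(1)$. For $M>0$, the function $\chi_M(x)=\min(M,e^{x-\norm h^2/2})$ is bounded and Lipschitz. Hence
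\[
  \E[\min(M,\Lambda_n)\mid\Oc_n]=\bar\chi_M(\Delta_n^\Oc)+o_p(1),\qquad \bar\chi_M(y)=\E\chi_M(y+\tau Z).
\]
Let $M\to\infty$. The left-hand side approaches $\E[\Lambda_n\mid\Oc_n]$ in $L^1$, uniformly in $n$. The function $\bar\chi_M(y)$ converges to $\exp\{y-\ip h{Jh}/2\}$, uniformly on compact sets. This proves~(b).

\emph{(c).}
By~(b), the experiments are asymptotically normal in the sense of \citet[Section~3.11]{vw}. Their parameter space is $\Lc$ modulo null elements, with inner product $\ip h{Jh'}$. By \eqref{eq:deriv}, the copula is a regular parameter. Its derivative is linear and continuous, as $\sup_{\vc u}\norm{\psi_{\vc u}}<\infty$. Since $\ip{\psi_{\vc u}}h=\ip{J^{-1}\psi_{\vc u}}{Jh}$, the coordinate $\vc u$ of the derivative is represented by $J^{-1}\psi_{\vc u}$. The optimal covariance is thus $\ip{J^{-1}\psi_{\vc u}}{JJ^{-1}\psi_{\vc v}}$, which is \eqref{eq:cov}. The two assertions are now the convolution theorem and the minimax theorem \citep[Theorems~3.11.2 and~3.11.5]{vw}. Equality for $\tilde C_n$ follows from its regularity.

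\emph{(d).}
In the notation of the proof of Lemma~\ref{lem:cond}, let $\Oc_{n,K}=\bigvee_k\Oc(I_k)$. With $\Oc_{n,K}$ in place of $\Oc_n$, relation \eqref{eq:factor} follows from decoupling alone: test the difference against a bounded $\Oc_{n,K}$-measurable variable, and note that the result is zero if the $\Fc_{I_k}$ are independent. Condition~\ref{cond:N} was used nowhere else in that proof. So the left-hand side of \eqref{eq:cond}, formed with $\Oc_{n,K}$, has limit superior at most $cK^{-1/2}$.

For each $K$, a stable estimator is asymptotically equivalent to an $\Oc_{n,K}$-measurable one. Choose $K_n\to\infty$ so slowly that this remains true for $\Oc_{n,K_n}$, and that \eqref{eq:cond} holds with $\Oc_{n,K_n}$ for a countable dense set of scores. It then holds for all $h\in\Lc$, because $\E\{\Delta_n(h)-\Delta_n(h')\}^2\to\norm{h-h'}^2$. The proofs of~(b) and~(c) now apply to $\Oc_{n,K_n}$. By contiguity, the equivalent estimator is regular and has the same limit as the original one, which gives~(d).

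For the estimation of $Pf$, repeat these arguments with \eqref{eq:alt2} in place of \eqref{eq:deriv}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Berrett(2024)]{berrett}
Berrett, T.~B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.

\bibitem[Bickel and Ritov(1996)]{br}
Bickel, P.~J. and Y.~Ritov (1996). Inference in hidden Markov models I: Local asymptotic normality in the stationary case. \emph{Bernoulli}~2, 199--228.

\bibitem[Bickel et~al.(1991)]{brw}
Bickel, P.~J., Y.~Ritov, and J.~A. Wellner (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. \emph{Ann. Statist.}~19, 1316--1346.

\bibitem[Deville and S\"arndal(1992)]{ds}
Deville, J.-C. and C.-E. S\"arndal (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.}~87, 376--382.

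\bibitem[Genest and Segers(2010)]{gs}
Genest, C. and J.~Segers (2010). On the covariance of the asymptotic empirical copula process. \emph{J. Multivariate Anal.}~101, 1837--1845.

\bibitem[Greenwood and Wefelmeyer(1995)]{gw}
Greenwood, P.~E. and W.~Wefelmeyer (1995). Efficiency of empirical estimators for Markov chains. \emph{Ann. Statist.}~23, 132--143.

\bibitem[Kitamura(1997)]{kitamura}
Kitamura, Y. (1997). Empirical likelihood methods with weakly dependent processes. \emph{Ann. Statist.}~25, 2084--2102.

\bibitem[Le~Cam and Yang(1988)]{lcy}
Le~Cam, L. and G.~L. Yang (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.}~16, 483--520.

\bibitem[Lynch and Wachter(2013)]{lw}
Lynch, A.~W. and J.~A. Wachter (2013). Using samples of unequal length in generalized method of moments estimation. \emph{J. Financ. Quant. Anal.}~48, 277--307.

\bibitem[Patton(2006)]{patton}
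Patton, A.~J. (2006). Estimation of multivariate models for time series of possibly different lengths. \emph{J. Appl. Econometrics}~21, 147--173.

\bibitem[Penev(1991)]{penev}
Penev, S. (1991). Efficient estimation of the stationary distribution for exponentially ergodic Markov chains. \emph{J. Statist. Plann. Inference}~27, 105--123.

\bibitem[Rio(2000)]{rio}
Rio, E. (2000). \emph{Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}. Berlin: Springer.

\bibitem[Segers(2015)]{segers}
Segers, J. (2015). Hybrid copula estimators. \emph{J. Statist. Plann. Inference}~160, 23--34. arXiv:1405.2105.

\bibitem[Shiryaev(1996)]{shiryaev}
Shiryaev, A.~N. (1996). \emph{Probability} (2nd ed.). New York: Springer.

\bibitem[Stambaugh(1997)]{stambaugh}
Stambaugh, R.~F. (1997). Analyzing investments whose histories differ in length. \emph{J. Financ. Econ.}~45, 285--331.

\bibitem[Tong and van Handel(2012)]{tvh}
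Tong, X.~T. and R.~van Handel (2012). Ergodicity and stability of the conditional distributions of nondegenerate Markov chains. \emph{Ann. Appl. Probab.}~22, 1495--1540.

\bibitem[van der Vaart and Wellner(1996)]{vw}
van der Vaart, A.~W. and J.~A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. New York: Springer.

\bibitem[van Handel(2009)]{vh}
van Handel, R. (2009). The stability of conditional Markov processes and Markov chains in random environments. \emph{Ann. Probab.}~37, 1876--1925.

\bibitem[Yoshihara(1976)]{yoshihara}
Yoshihara, K. (1976). Limiting behavior of $U$-statistics for stationary, absolutely regular processes. \emph{Z. Wahrsch. Verw. Gebiete}~35, 237--252.

\end{thebibliography}
\end{document}
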